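\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Ed}{\mathcal{E}_{\mathrm{diag}}}
\newcommand{\Ef}{\mathcal{E}_{\mathrm{full}}}
\DeclareMathOperator{\diag}{diag}

\title{Privacy for Free Ends at Batch Size Three:\\ Optimal Continual Moment Estimation for Minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint Moment Estimation releases the second moment of a $d$-dimensional stream at no privacy cost beyond that of the first moment, provided that each step contains one record. We determine how far this extends when each step is the sum of a minibatch, as in Adam. From batch size three on, no unbiased mechanism with this property improves the leading error term of debiased post-processing by more than a factor $1-2/d$. The threshold three is sharp. When the privacy cost may grow by a factor $1+\eta$, we give a new mechanism and matching lower bounds. For Adam's second moment with memory $m$, at fixed batch size and noise level, the optimal squared error per step is $\min\{dm,\ d\eta^{-1/3}+m,\ d/\eta\}$ up to a factor $m^{o(1)}$. We also find the optimal error for the full second-moment matrix.
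\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam~\cite{adam} maintain running averages of gradients and of their squares. In private training, both averages must be released continually~\cite{dnpr} under a common privacy budget. There are two standard ways to obtain the second one. \emph{Post-processing} (PP) squares the noisy gradients and subtracts the bias~\cite{adambc}. It uses no budget, but its errors accumulate over time. \emph{Independent moment estimation} (IME) passes the exact squares through a matrix mechanism~\cite{matrix}. Its errors accumulate only logarithmically, but it takes budget away from the first moment.

Kalinin, Upadhyay and Lampert~\cite{jme} obtained both advantages at once. Their \emph{Joint Moment Estimation} (JME) exploits that the most expensive change to a record, replacing a unit vector $g$ by $-g$, leaves $gg^\top$ unchanged. They call the resulting property \emph{privacy for free}, and they ask whether PP is optimal at low privacy and whether problem-specific factorizations can help. Their analysis has one record per step. Adam, however, squares the \emph{sum} of a minibatch, and this square changes when one record is negated.

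In this work, we determine what unbiased mechanisms can achieve on minibatches. With two records per batch, there is still a free mechanism that is far more accurate than PP. With three or more, there is none. Our lower bound matches the leading constant of PP and holds for every workload, every privacy level and every column-normalized factorization of the first moment. This answers the minibatch versions of both questions.

We then allow the privacy cost to grow by a factor $1+\eta$. The noise variance of IME is proportional to $1/\eta$. Our method, \emph{Filtered Moment Estimation} (FME), reduces this to about $\eta^{-1/3}$ for the diagonal and to at most about $\eta^{-1/2}$ for the full matrix, at the price of a small part of the error of PP. For the workloads of Adam and AdaGrad, we prove that the best of PP, FME and IME is optimal up to a subpolynomial factor, for all $d\ge3$, all stream lengths and all $\eta\in[0,1]$.

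\section{Background}

At each step $i=1,\dots,n$, a batch $B_i=(g_{i,1},\dots,g_{i,b})$ of records from the unit ball of $\mathbb R^d$ arrives. Its sum is $x_i=\sum_j g_{i,j}$, and $X$ is the matrix with rows $x_i$. Given a lower triangular workload $A=(a_{ti})$, we want to release at step $t$ an estimate of
\[
S_t=\sum_{i\le t}a_{ti}\,x_ix_i^\top\qquad\text{or of its diagonal}\qquad D_t=\diag(S_t).
\]
The dataset is fixed in advance. Two datasets are neighbors if one record is replaced.

A mechanism is $\rho$-zCDP if the R\'enyi divergence of order $\alpha$ between its outputs on neighbors is at most $\alpha\rho$ for all $\alpha>1$. The KL divergence is then at most $\rho$. For datasets that differ in $k$ records, the same bounds hold with $k^2\rho$~\cite{zcdp}.

As in JME, the first moment is computed from the noisy stream
\begin{equation}\label{eq:Y}
Y=X+\sigma C_1^{-1}Z
\end{equation}
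with rows $y_i$. Here $Z$ has independent standard Gaussian entries, and the noise shaping matrix $C_1$ is invertible with columns of norm one. (A shorter column would leave part of the budget of its step unspent.) Releasing $Y$, or its image under an invertible workload, is $2/\sigma^2$-zCDP and no better. Except in Theorem~\ref{thm:pp}, we take $C_1=I$, as in standard DP-Adam.

\begin{definition}
A mechanism that outputs $Y$ together with a second-moment estimate has \emph{overhead} $\eta$ if $Y$ has the law~\eqref{eq:Y} and the joint output is $2(1+\eta)/\sigma^2$-zCDP. It is \emph{free} if $\eta=0$. Its \emph{error} is the supremum over datasets of $\sum_t\E\|\widehat S_t-S_t\|_\Fr^2$. We write $\Ef(\eta)$ for the infimum of the error over mechanisms that have overhead $\eta$ and are unbiased on every dataset. We define $\Ed(\eta)$ in the same way for $D_t$.
\end{definition}

The estimate may depend on the individual records and on $Z$ in any way. Our mechanisms run online, while our lower bounds also hold offline. Gaussian differential privacy implies the corresponding zCDP guarantee~\cite{gdp}. Hence every mechanism that keeps the whole $(\epsilon,\delta)$ curve of~\eqref{eq:Y}, as JME does for $b=1$, is free.

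The \emph{slack} $\theta\ge0$ of replacing $g$ by $g'$ measures how much of the budget $Y$ leaves unused:
\begin{equation}\label{eq:slack}
\theta^2:=4-\|g-g'\|^2=\|g+g'\|^2+2(1-\|g\|^2)+2(1-\|g'\|^2).
\end{equation}
The slack is zero exactly when a unit vector is negated, which we call a \emph{flip}.

Throughout, $K$ denotes a constant that depends only on $b$ and $\sigma$ and may change from line to line. The second-moment noise is shaped by an invertible lower triangular matrix $C_2$ with columns of norm at most one, and $\gamma:=\|AC_2^{-1}\|_\Fr$.

\section{Filtered Moment Estimation (FME)}

The sum of a batch lies in the span of its records, so most of the noise in $y_i$ could be projected away before squaring. The span is invariant under flips, but it is not a continuous function of the records. FME uses soft projections instead. For a batch $B=(g_1,\dots,g_b)$ with sum $x$ and thresholds $r_1\le r_2$, let
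\[
\Gamma=\sum_jg_jg_j^\top,\qquad P_k=r_k^2(\Gamma+r_k^2I)^{-1},\qquad \Phi_k=I-P_k\qquad(k=1,2),
\]
with $P_2=I$ if $r_2=\infty$. The filter is
\[
\mathcal L_B(M)=\Phi_1M\Phi_1+P_1M\Phi_2+\Phi_2MP_1=M-P_1MP_2-P_2MP_1+P_1MP_1 .
\]
We apply it to the PP estimate, truncate the result, and compute the bias:
\begin{align}
F_1(B,y)&=\min\Big\{1,\big(\tau+1-\max_j|\langle y,g_j\rangle|\big)_+\Big\}\cdot\operatorname{clip}_{\tau/r_1}\big(\mathcal L_B(yy^\top-\sigma^2I)\big),\label{eq:F1}\\
F_0(B)&=xx^\top-\E_{y\sim\mathcal N(x,\sigma^2I)}F_1(B,y).\label{eq:F0}
\end{align}
Here $\operatorname{clip}_R$ is the projection onto the Frobenius ball of radius $R$. To estimate $D_t$, we replace $\mathcal L_B(\cdot)$ and $xx^\top$ by their diagonals. Algorithm~\ref{alg:fme} gives the pseudocode.

\begin{algorithm}[t]
\caption{Filtered Moment Estimation (FME)}\label{alg:fme}
\begin{algorithmic}
\Require batches $B_1,\dots,B_n$, matrices $A$ and $C_2$, noise level $\sigma$, overhead $\eta\in(0,1]$, thresholds $r_1,r_2$
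\State $\tau\gets K_1\log(e/\eta)$, \ $\nu\gets K_2\tau^2/r_1$ \hfill // $K_1,K_2$ depend only on $b,\sigma$
\State $Z'\gets$ standard Gaussian matrix with $n$ rows and $d^2$ (or $d$) columns
\For{$t=1,\dots,n$}
\State $y_t\sim\mathcal N(x_t,\sigma^2I)$
\State $\widehat F_t\gets F_0(B_t)+F_1(B_t,y_t)+\nu\,[C_2^{-1}Z']_{t}$
\State \textbf{yield} \ $y_t$ and $\sum_{i\le t}a_{ti}\widehat F_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Properties of FME.} We use three settings, and abbreviate $\tilde\gamma=\gamma\log^2(e/\eta)$.
\begin{center}
\begin{tabular}{lllll}
\toprule
&target&$r_1$&$r_2$&error bound\\
\midrule
(a)&diagonal&$\eta^{1/6}$&$r_1$&$d\,\eta^{-1/3}\,\tilde\gamma^2+\|A\|_\Fr^2$\\
(b)&full&$\eta^{1/4}$&$\infty$&$d^2\eta^{-1/2}\,\tilde\gamma^2+\|A\|_\Fr^2$\\
(c)&full, $\eta\le d^{-2}$&$(\eta/d)^{1/6}$&$\sqrt d\,r_1$&$d^2(d/\eta)^{1/3}\,\tilde\gamma^2+d\,\|A\|_\Fr^2$\\
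\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Privacy of FME]\label{thm:privacy}
For suitable $K_1,K_2$, Algorithm~\ref{alg:fme} has overhead $\eta$ in each setting.
\end{theorem}

\begin{theorem}[Utility of FME]\label{thm:utility}
Algorithm~\ref{alg:fme} is unbiased. For every workload, its error is at most $K$ times the bound in the table.
\end{theorem}

\begin{proof}[Proof sketch of Theorems~\ref{thm:privacy} and~\ref{thm:utility}]
A replacement with slack $\theta$ typically changes $F_1$ by about $\theta/r_1$. Noise of scale $1/r_1$ therefore hides this change within the slack. The correction $F_0$ is not invariant under flips, so the overhead has to pay for it. In setting (a) its norm is about $r_1^2$, and it costs $(r_1^2\cdot r_1)^2=\eta$. Since the bound on the change of $F_1$ is not uniform in $y$, we cannot use worst-case sensitivity. Appendix~\ref{app:fme} bounds the R\'enyi divergences directly.
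\end{proof}

\subsection{Comparison with alternative techniques}

\paragraph{Independent moment estimation (IME).} The sensitivity of $xx^\top$ is at most $4b$. The Gaussian matrix mechanism and composition give
\begin{equation}\label{eq:ime}
\Ed(\eta)\le 4b^2\sigma^2d\,\gamma^2/\eta,\qquad \Ef(\eta)\le 4b^2\sigma^2d^2\gamma^2/\eta .
\end{equation}
For $b\ge2$, a joint sensitivity analysis cannot remove the factor $1/\eta$. Indeed, in a batch of $b$ equal unit vectors, a flip has no slack and changes $xx^\top$ by $4b-4$.

\paragraph{Post-processing (PP).} The estimate $\sum_ia_{ti}(y_iy_i^\top-\sigma^2I)$ is free and unbiased. Its variance gives
\begin{equation}\label{eq:pp}
\Ed(0)\le\big(2d\sigma^4+4b^2\sigma^2\big)\|A\|_\Fr^2,\qquad
\Ef(0)\le\big(d(d+1)\sigma^4+2(d+1)b^2\sigma^2\big)\|A\|_\Fr^2 .
\end{equation}
The next theorem shows that \textbf{no free unbiased mechanism does substantially better in high dimension}, even though it can access the records.

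\begin{theorem}[Optimality of PP]\label{thm:pp}
Let $b\ge3$ and $d\ge3$. For every workload $A$, every $\sigma>0$ and every invertible $C_1$ with unit columns,
\begin{align*}
\Ed(0)&\ge\big(2(d-2)\sigma^4+4(b-3)^2\sigma^2\big)\|A\|_\Fr^2,\\
\Ef(0)&\ge\big((d-2)(d+1)\sigma^4+2d(b-3)^2\sigma^2\big)\|A\|_\Fr^2 .
\end{align*}
\end{theorem}

\begin{theorem}[Batch size two]\label{thm:two}
For $b=2$ and every workload, $\Ed(0)\le K(d\gamma^2+\|A\|_\Fr^2)$ and $\Ef(0)\le K(d^2\gamma^2+\|A\|_\Fr^2)$.
\end{theorem}

For prefix sums, $\|A\|_\Fr^2\ge n^2/2$, while $\gamma^2=O(n\log^2n)$ is attainable. On long streams, Theorem~\ref{thm:two} thus beats PP by factors of order $d$ and $d^2$, so the hypothesis $b\ge3$ is necessary.

\begin{proof}[Proof sketch of Theorem~\ref{thm:pp}]
A flip exhausts the budget. The conditional law of the estimate given $Y$ is therefore the same for all sign patterns of the unit records. Now spread three copies of a unit vector $u$ slightly in a direction $w\perp u$. Three of their sign patterns have sums that are close together and almost on a line parallel to $w$. One conditional law must be unbiased at all three sums, which prescribes a first and a second difference of its expectation along $w$.

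As the spread tends to zero, privacy forces this conditional law to converge to a limit that does not depend on $w$. The limit must satisfy the constraints for all $w\perp u$ simultaneously. These constraints fix almost all Hermite coefficients of degrees one and two to those of PP. Appendix~\ref{app:pp} contains the proof.
\end{proof}

\section{Applications}\label{sec:app}

We now consider the workloads $a_{ti}=\beta^{t-i}$ for $i\le t$, where $0<\beta\le1$. Adam uses $\beta<1$, up to normalization, and AdaGrad uses $\beta=1$. We call $m=\sum_{k=0}^{n-1}\beta^k$ the \emph{memory}. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide a factor $\exp(K\sqrt{\log(em)})$, which does not depend on $d$ or $\eta$. We read $1/0$ as $\infty$.

\paragraph{Private Adam and AdaGrad.} These optimizers need only the diagonal.

\begin{theorem}[Optimal error for the diagonal]\label{thm:diag}
For $b\ge3$, $d\ge3$ and $0\le\eta\le1$,
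\[
\Ed(\eta)/n\ \approx\ \min\big\{\,dm,\ \ d\eta^{-1/3}+m,\ \ d/\eta\,\big\}.
\]
\end{theorem}

The three terms are attained by PP, FME and IME. For example, let $d\ge m$ and $\eta=1/m$. Both PP and IME then have error about $dm$ per step, whereas the optimum is about $dm^{1/3}$. PP remains near-optimal up to overhead $m^{-3}$.

The DP-Adam pseudocode in~\cite{jme} squares the batch sum, but calibrates the noise to the sensitivity of a single vector. As written, that calibration is valid for $b=1$. Theorem~\ref{thm:pp} limits every free unbiased repair. At the batch size $b=256$ used there, and for $d\ge100$, any such repair has at least $97\%$ of the error of debiased PP.

\paragraph{Full second-moment matrices.} Full-matrix preconditioners need all of $S_t$, and here there are four regimes.

\begin{theorem}[Optimal error for the full matrix]\label{thm:full}
For $b\ge4$, $d\ge3$ and $0\le\eta\le1$,
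\[
\Ef(\eta)/n\ \approx\ \min\big\{\,d^2m,\ \ d^2(d/\eta)^{1/3}+dm,\ \ d^2\eta^{-1/2}+m,\ \ d^2/\eta\,\big\}.
\]
\end{theorem}

The terms are attained by PP, FME in setting (c), FME in setting (b), and IME. Both theorems are proved in Appendix~\ref{app:rates}.

\section{Related works}

Privacy for free, and the role of antipodal pairs in it, are due to Kalinin, Upadhyay and Lampert~\cite{jme}, who also computed the error of PP. Debiased DP-Adam was proposed by Tang, Shpilevskiy and L\'ecuyer~\cite{adambc}. The closest later work is by Ganesh, McMahan and Thakurta~\cite{gmt}. They compute the sensitivity of the squared minibatch gradient, compare IME with PP, and note that the saving of JME disappears under zero-out adjacency. They also argue that unbiased second moments are not the best design goal for training. Both~\cite{jme} and~\cite{gmt} compare particular mechanisms. We know of no earlier lower bound over all unbiased mechanisms for this problem, and of no earlier mechanism that improves on the factor $1/\eta$.

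Bounding the variance of unbiased estimators by combinations of likelihood ratios is a classical method~\cite{barankin}. Nikolov and Tang~\cite{nt} use its two-point form to show that Gaussian noise is nearly optimal for unbiased private sums, including moment tensors. Their statistics are additive over records, and no other release competes for the budget. Calmon et al.~\cite{calmon} and Hillebrand et al.~\cite{hips} prove uniqueness results for unbiased estimators that see only a Laplace or discrete Laplace release. The estimators in Theorem~\ref{thm:pp} also see the data. Our way of extracting derivatives from colliding points resembles Glaeser's treatment of the Whitney extension problem~\cite{glaeser}. The square-root factorization that we use is from~\cite{huu}.

\section{Summary and Discussion}

Privacy for free gives a large gain over post-processing for batches of one or two records, and essentially none for larger batches. A small overhead restores much of the gain, at the rates in Theorems~\ref{thm:diag} and~\ref{thm:full}.

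Our lower bounds need unbiasedness, since the constant estimate $0$ has error independent of $d$. They concern concentrated privacy rather than a single pair $(\epsilon,\delta)$, and they do not cover amplification by sampling. Theorem~\ref{thm:pp} has explicit constants, but the other theorems treat $b$ and $\sigma$ as fixed. FME requires a Gaussian integral in each step, and we have not evaluated it in training. The optimal dependence on $b$ for $\eta>0$ remains open, as does the case $b=3$ of Theorem~\ref{thm:full}.

\appendix

\section{Proofs of the main theorems}

\subsection{Proof of Theorems~\ref{thm:privacy} and~\ref{thm:utility}}\label{app:fme}

For a function $F$ of $y$ with values in a Euclidean space, let $\|F\|_{p,z}=(\E\|F(y)\|^p)^{1/p}$, where $y\sim\mathcal N(z,\sigma^2I)$. The following lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}[Privacy from slack]\label{lem:privacy}
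Let $\Lambda,\tau\ge1$ and $\eta\ge0$. Let $F(B,y)=F_0(B)+F_1(B,y)$ with $\|F_0\|,\|F_1\|\le\Lambda\tau$. Suppose that whenever $B'$ arises from $B$ by replacing $g$ by $g'$ with slack $\theta<1$,
\begin{enumerate}
\item[(i)] $\|F_0(B)-F_0(B')\|\le\Lambda(\theta+\sqrt\eta)$;
\item[(ii)] $\|F_1(B,\cdot)-F_1(B',\cdot)\|_{4,z}\le\Lambda(\tau^2+\|z\|^2)\,\theta$ for all $z$;
\item[(iii)] $F_1(B,y)=0$ if $|\langle y,g\rangle|\ge3\tau$.
\end{enumerate}
Then releasing $Y$ and $C_2\,(F(B_i,y_i))_{i\le n}+\nu Z'$ has overhead $\eta$ for all $\nu\ge K_0\Lambda\tau^2$, where $K_0$ depends only on $b$ and $\sigma$.
\end{lemma}

We verify its hypotheses for~\eqref{eq:F1} and~\eqref{eq:F0} with $\Lambda=K/r_1$. Condition (iii) and the bound on $\|F_1\|$ hold by construction.

\paragraph{Step 1. The filters.} We have $0\preceq P_k\preceq I$. Also $\|\Phi_k\|_\Fr\le\sqrt b$, because $\Phi_k$ has rank at most $b$. Every record $g$ of $B$ satisfies $P_kgg^\top P_k\preceq P_k\Gamma P_k\preceq(r_k^2/4)I$. Hence $\|P_kg\|\le r_k/2$ and $\|P_kx\|\le b\min\{r_k,1\}$. Let primes refer to $B'$. For finite $r_k$, the resolvent identity gives
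\[
P_k'-P_k=r_k^{-2}P_k\big(g(g+g')^\top-(g+g')g'^\top\big)P_k' .
\]
Since $\|g+g'\|\le\theta$ by~\eqref{eq:slack}, it follows that $\|P_k-P_k'\|_\Fr\le\theta/r_k$.

\paragraph{Step 2. Moments.} Let $W=yy^\top-\sigma^2I$, and let $M,M'$ be symmetric matrices. Each entry of $MWM'$ has $L^2$ norm at most $K(1+\|z\|^2)$ times the norms of the corresponding row of $M$ and column of $M'$. For $p\ge2$, the $L^p$ norm of a quadratic polynomial in Gaussians is at most $p-1$ times its $L^2$ norm~\cite[Theorem 5.10]{janson}. Summing over entries with Minkowski's inequality gives
\begin{equation}\label{eq:mom}
\|MWM'\|_{p,z}\le Kp\,(1+\|z\|^2)\,\|M\|_\Fr\|M'\|_\Fr .
\end{equation}
If only the diagonal is kept, either Frobenius norm can be replaced by the operator norm. Put $\omega=1$ in settings (a) and (b), and $\omega=\sqrt d$ in setting (c). In each case $\omega\le1/r_1$, and
\begin{equation}\label{eq:size}
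\|\mathcal L_B(W)\|_{p,x}\le Kp\,\omega .
\end{equation}

\paragraph{Step 3. Condition (ii).} Changing one factor at a time, we write $\mathcal L_B(W)-\mathcal L_{B'}(W)$ as a sum of six terms of the form $MWM'$. In four of them, one factor is $\pm(P_1-P_1')$ and the other has Frobenius norm at most $\sqrt b$. In the other two, one factor is $\pm(P_2-P_2')$ and the other is $P_1'$. For these two, the product of norms in~\eqref{eq:mom} is at most $\theta/r_2$ in (a), zero in (b), and at most $\sqrt d\,\theta/r_2$ in (c). So it is at most $K\theta/r_1$ for all six terms.

Clipping is $1$-Lipschitz, and the scalar factor in~\eqref{eq:F1} changes by at most $|\langle y,g+g'\rangle|$. Therefore
\[
\|F_1(B,\cdot)-F_1(B',\cdot)\|_{4,z}\le K\big(1+\|z\|^2+\tau(1+\|z\|)\big)\,\theta/r_1\le K(\tau^2+\|z\|^2)\,\theta/r_1 .
\]

\paragraph{Step 4. Condition (i).} Let $y\sim\mathcal N(x,\sigma^2I)$. Then $F_1(B,y)$ is $\mathcal L_B(W)$ times a scalar in $[0,1]$. The scalar equals one unless $\|\mathcal L_B(W)\|>\tau/r_1$ or $\max_j|\langle y,g_j\rangle|>\tau$. For large $K_1$ this event has probability at most $\eta$, by Markov's inequality applied to~\eqref{eq:size} with $p=2\log(e/\eta)$, and by the Gaussian tail bound. Since $\E W=xx^\top$, Cauchy--Schwarz and Step~1 give
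\[
\|F_0(B)\|\le\|xx^\top-\mathcal L_B(xx^\top)\|+K\omega\sqrt\eta\le Kr_1\min\{r_2,1\}+K\sqrt\eta/r_1 .
\]
In all three settings $r_1^2\min\{r_2,1\}=\sqrt\eta$. So $\|F_0(B)\|\le K\sqrt\eta/r_1$ for every $B$. This gives (i) and the bound on $\|F_0\|$, and proves Theorem~\ref{thm:privacy}.

\paragraph{Step 5. Utility.} The variables $F(B_i,y_i)$ are independent. They are unbiased by~\eqref{eq:F0} and have total variance at most $K\omega^2$ by~\eqref{eq:size}. They contribute at most $K\omega^2\|A\|_\Fr^2$ to the error. The added noise contributes $\nu^2\gamma^2$ for each of the $d$ or $d^2$ entries. This proves Theorem~\ref{thm:utility}.\qed

\subsection{Proof of Theorem~\ref{thm:pp}}\label{app:pp}

Fix an unbiased mechanism with overhead $\eta\le1$ and finite error, and a reference dataset $G^0$. Expectations and the norms $\|\cdot\|_p$ now refer to the output on $G^0$. We only use datasets $G$ that differ from $G^0$ in at most four records. Let $L_G$ be the likelihood ratio of the whole output on $G$ against $G^0$, and let $\ell_G$ be that of $Y$ alone. Then $f_G=L_G/\ell_G$ is the likelihood ratio of the conditional laws given $Y$, and $f_{G^0}=1$.

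Call a random variable $T$ \emph{tame} if $\|T\|_p\le e^{Kp}$ for all $p\ge1$. Sums and products of boundedly many tame variables are tame. Group privacy shows that $L_G$ is tame. The lognormal variables $\ell_G^{\pm1}$ are tame, and hence so is $f_G$. The next lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $G$ and $G'$ agree with $G^0$ outside a common set of at most four positions. Suppose that in each of these positions they hold unit vectors $g,g'$ with $\min\{\|g-g'\|,\|g+g'\|\}\le h$. Then for every tame $T$ and every $p\ge2$,
\[
\|T(f_G-f_{G'})\|_2\le e^{Kp}(h+\sqrt\eta)^{1-1/p}.
\]
\end{lemma}

\paragraph{Step 1. Colliding sums.} Let $u=e_d$, let $w\perp u$ be a unit vector, and let $0<h\le1$. The unit vectors $v_\pm=\sqrt{1-h^2/4}\,u\pm\frac h2w$ are within distance $h$ of $u$. To \emph{tilt} a pair of records $(u,-u)$ means to replace it by $(v_+,-v_-)$ or by $(-v_+,v_-)$. This shifts the batch sum by $hw$ or by $-hw$. If the batch contains $(u,-u,u)$, we can also replace this triple by $(v_+,v_-,-u)$. This shifts the sum by $-c_hu$, where $c_h=2-2\sqrt{1-h^2/4}=h^2/4+O(h^4)$. The three resulting datasets differ from each other only by flips.

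Let $\xi_i$ be the $i$th row of $C_1^\top Z/\sigma$. Shifting $x_i$ by $z$ gives $\ell_G=\ell_i(z):=\exp(\langle z,\xi_i\rangle-\|z\|^2/(2\sigma^2))$. For bounded $z$, its directional derivatives of order at most three are tame, uniformly in $z$. Taylor's theorem with integral remainder gives
\begin{align}
\frac{\ell_i(hw)-\ell_i(-hw)}{2h}&=\langle w,\xi_i\rangle+hR,\label{eq:d1}\\
\frac{\ell_i(hw)+\ell_i(-hw)-2\ell_i(-c_hu)}{h^2}&=\langle w,\xi_i\rangle^2-\sigma^{-2}+\tfrac12\langle u,\xi_i\rangle+hR',\label{eq:d2}
\end{align}
with $R,R'$ tame uniformly in $h$. We can also tilt one pair in each of two batches $i\ne j$, with shifts $shw$ and $s'hw$ for $s,s'=\pm1$. In the same way, the corresponding ratios $\ell_{s,s'}$ satisfy
\begin{equation}\label{eq:d3}
\frac1{4h^2}\sum_{s,s'}ss'\,\ell_{s,s'}=\langle w,\xi_i\rangle\langle w,\xi_j\rangle-\sigma^{-2}(C_1^\top C_1)_{ij}+hR''
\end{equation}
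with $R''$ tame.

\paragraph{Step 2. The span of the likelihood ratios.} Now let $\eta=0$. Let batch $i$ of $G^0$ consist of $(u,-u,u)$ and $b-3$ copies of $s_ie_1$, for signs $s_i$. Let $\mathcal U$ be the closed span of the $L_G$ in $L^2$. It contains $L_{G^0}=1$.

Consider one of the quotients~\eqref{eq:d1}--\eqref{eq:d3}, and call it $\lambda$. Its datasets differ only by flips, so by Lemma~\ref{lem:rigid} they share one conditional ratio $f$. Hence $\lambda f\in\mathcal U$. The lemma with $p=2$ also gives $\|\lambda(f-1)\|_2\le K\sqrt h$. Letting $h\to0$, we find that for every unit vector $w\perp u$ the space $\mathcal U$ contains
\[
\langle w,\xi_i\rangle,\qquad \langle w,\xi_i\rangle^2+\tfrac12\langle u,\xi_i\rangle,\qquad\text{and}\qquad\langle w,\xi_i\rangle\langle w,\xi_j\rangle\quad(i\ne j).
\]
Let $M$ be a symmetric matrix with trace zero and $Mu=0$. Summing over its eigendecomposition cancels the terms $\langle u,\xi_i\rangle$. Thus $\xi_i^\top M\xi_j\in\mathcal U$ for all $i,j$.

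Put $Q=C_1^{-1}C_1^{-\top}$, so that $y_i-x_i=\sigma^2\sum_jQ_{ij}\xi_j$. Let $N_i$ and $\bar x_i=s_i(b-3)e_1$ be the first $d-1$ coordinates of $y_i-x_i$ and of $x_i$. By linearity, $\mathcal U$ contains every entry of
\[
H_t=\sum_ia_{ti}\Big(\bar x_iN_i^\top+N_i\bar x_i^\top+N_iN_i^\top-\frac{\|N_i\|^2}{d-1}I\Big).
\]

\paragraph{Step 3. Comparison with PP.} Both $\widehat S_t$ and $\widehat S_t^{\mathrm{PP}}=\sum_ia_{ti}(y_iy_i^\top-\sigma^2Q_{ii}I)$ are unbiased on every dataset. Each entry of their difference is therefore orthogonal to every $L_G$, and hence to $\mathcal U$.

The upper left $(d-1)\times(d-1)$ block of $\widehat S_t^{\mathrm{PP}}-S_t$ equals $H_t+\zeta_tI$, where $\zeta_t$ is a function of the norms $\|N_i\|$. The joint law of the $N_i$ is orthogonally invariant, so $\E[\zeta_tH_t]=0$. For $k,l<d$ we obtain $\E[(\widehat S_t-S_t)_{kl}(H_t)_{kl}]=\E(H_t)_{kl}^2$, and Cauchy--Schwarz gives
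\[
\E(\widehat S_t-S_t)_{kl}^2\ge\E(H_t)_{kl}^2 .
\]
This argument treats each entry separately, so it also applies when only the diagonal is released.

Let $\pi_t=\sum_ia_{ti}^2Q_{ii}$ and $q_t=\sum_{i,j}a_{ti}a_{tj}Q_{ij}^2$. We have $\E N_iN_j^\top=\sigma^2Q_{ij}I$. Using the formula for Gaussian fourth moments, and averaging over independent uniform signs $s_i$, we get
\begin{align*}
\sum_k\E(H_t)_{kk}^2&=2(d-2)\sigma^4q_t+4(b-3)^2\sigma^2\pi_t,\\
\sum_{k\ne l}\E(H_t)_{kl}^2&=(d-1)(d-2)\sigma^4q_t+2(d-2)(b-3)^2\sigma^2\pi_t .
\end{align*}
By Lemma~\ref{lem:Q}, both $\pi_t$ and $q_t$ are at least $\sum_ia_{ti}^2$. Summing over $t$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

We apply Lemma~\ref{lem:privacy} with $\eta=0$ to
\[
F_0=g_1g_1^\top+g_2g_2^\top,\qquad F_1=\psi\cdot(g_1g_2^\top+g_2g_1^\top),
\]
or to their diagonals. Here $\psi(B,y)$ will be a bounded scalar with mean one that changes sign under flips.

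Let $\varphi$ be the odd function with $\varphi(s)=\min\{s,(2\tau-s)_+\}$ for $s\ge0$. Put $T=\varphi(\langle y,g_1\rangle)\varphi(\langle y,g_2\rangle)$, and let $\mu_\pm$ be its mean for $y\sim\mathcal N(g_1\pm g_2,\sigma^2I)$. For $j=1,2$, put $T_j=\varphi(\langle y-g_{3-j},g_j\rangle)$, and let $\mu_j$ be its mean for $y\sim\mathcal N(g_1+g_2,\sigma^2I)$. These are Gaussian integrals in at most two dimensions, with bounded means and variances. As $\tau\to\infty$, uniformly in $B$ and $d$,
\[
\mu_+-\mu_-\to2\|g_1\|^2\|g_2\|^2+2\langle g_1,g_2\rangle^2,\qquad \mu_j\to\|g_j\|^2 .
\]
With $\chi_j=\min\{1,(4\|g_j\|^2-1)_+\}$, define
\[
\psi=\chi_1\chi_2\,\frac{2T-\mu_+-\mu_-}{\mu_+-\mu_-}+\chi_1(1-\chi_2)\frac{T_1}{\mu_1}+(1-\chi_1)\chi_2\frac{T_2}{\mu_2}+(1-\chi_1)(1-\chi_2),
\]
omitting terms of weight zero. Fix $\tau=\tau(\sigma)\ge1$ so that all remaining denominators are at least $1/16$. Then $|\psi|\le K$. Each fraction has mean one, so $F_0+F_1$ is unbiased for $xx^\top$ and has variance at most $K$.

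By symmetry, suppose that $g_1=g$ is replaced by $g'$ with slack $\theta<1$. Then $\|gg^\top-g'g'^\top\|_\Fr\le2\theta$, which is (i). By~\eqref{eq:slack}, both $\|g\|^2$ and $\|g'\|^2$ exceed $1/2$, so $\chi_1=1$ in both batches. Only the first two terms of $\psi$ remain.

Negating $g_1$ negates $T$ and $T_1$, and fixes $\mu_1$. Since $T$ is even in $y$, it maps $(\mu_+,\mu_-)$ to $(-\mu_-,-\mu_+)$. So it negates $\psi$ and fixes $F_1$. We may therefore compare $g$ with $-g'$, which is at distance at most $\theta$. As $\varphi$ is bounded and $1$-Lipschitz, $T$ and $T_1$ change by at most $K(\theta+|\langle y,g+g'\rangle|)$, while $\mu_\pm$ and $\mu_1$ change by at most $K\theta$. This gives (ii).

Finally, move the term $-\chi_1\chi_2\frac{\mu_++\mu_-}{\mu_+-\mu_-}(g_1g_2^\top+g_2g_1^\top)$, which does not depend on $y$, from $F_1$ to $F_0$. By the preceding paragraph it changes by at most $K\theta$, so (i) and (ii) still hold. What remains of $F_1$ vanishes when $|\langle y,g_1\rangle|\ge2\tau+1$, which gives (iii). Lemma~\ref{lem:privacy} applies with $\Lambda,\nu\le K$, and the error bound follows as in Step~5 of Appendix~\ref{app:fme}.\qed

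\subsection{Proof of Theorems~\ref{thm:diag} and~\ref{thm:full}}\label{app:rates}

For $\eta\le m^{-3}$, the first term attains both minima, and PP achieves it. The optimal errors are nonincreasing in $\eta$, so it suffices to treat $\eta\ge m^{-3}$.

\paragraph{Upper bounds.} The matrix $A^{1/2}$ is lower triangular Toeplitz with coefficients $\beta^k\binom{2k}k4^{-k}\le\beta^k/\sqrt{k+1}$~\cite{huu}. Its squared column norms are at most $\sum_{k<n}\beta^k/(k+1)\le2+\log m$. Rescaling it gives a matrix $C_2$ with $\gamma^2\le n(2+\log m)^2$. Also $\|A\|_\Fr^2\le nm$. Now apply~\eqref{eq:ime}, \eqref{eq:pp} and Theorems~\ref{thm:privacy} and~\ref{thm:utility}. For $\eta>d^{-2}$ setting (c) is not needed, because the second term in Theorem~\ref{thm:full} then exceeds the third.

\paragraph{A general lower bound.} We use the notation of Appendix~\ref{app:pp}, now with $C_1=I$. With $p=2\sqrt{\log(em)}$ and $\eta\ge m^{-3}$, Lemma~\ref{lem:rigid} becomes
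\begin{equation}\label{eq:rigid}
\|T(f_G-f_{G'})\|_2\lesssim h+\sqrt\eta .
\end{equation}
Split the steps into residue classes $J$ modulo $q$. The weights are monotone, so $\sum_{i\in J}a_{ti}\le1+m/q$. Also $\sum_ia_{ti}\le m$ and $\|A\|_\Fr^2\ge\frac n2\sum_{k\le n/2}\beta^{2k}\ge nm/4$.

Assign distinct matrix entries to the classes, and let $e(i)$ be the entry for the class of $i$. A \emph{test} for step $i$ is a linear combination $T_i$ of the $L_G$ with $\E T_i=0$ and $\E[(\widehat S_t)_{e(i)}T_i]=a_{ti}$ for all $t$. These conditions are checked by unbiasedness, since $\E[\widehat S_tL_G]$ is the value of $S_t$ on $G$. Let $\mathcal E$ be the error on $G^0$ in the $q$ chosen entries. Multiplying the second condition by $a_{ti}$, summing over $t$ and $i$, and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|A\|_\Fr^4\le\mathcal E\cdot\sum_{t,J}\Big\|\sum_{i\in J}a_{ti}T_i\Big\|_2^2 .
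\end{equation}
Suppose that $T_i=\lambda_i+R_i$, where $\lambda_i$ is a tame centered function of $y_i$ and $\|R_i\|_2\lesssim\varrho\le1$. The $\lambda_i$ are independent, so the sum in~\eqref{eq:cs} is $\lesssim nm\,(1+\varrho^2(1+m/q))$. Hence
\begin{equation}\label{eq:test}
\mathcal E/n\gtrsim\min\{m,\ q/\varrho^2\}.
\end{equation}
Each test below has the form $T_i=\sum_Gc_GL_G$, where the datasets differ from $G^0$ only in batch $i$, and from each other only by flips. Let $f$ be the conditional ratio of one of them, and put $\lambda_i=\sum_Gc_G\ell_G$. Then
\begin{equation}\label{eq:split}
T_i=\lambda_i+\lambda_i(f-1)+\sum_Gc_G\,\ell_G(f_G-f).
\end{equation}
For a tilt of size $h$, \eqref{eq:rigid} bounds the last two terms by $h+\sqrt\eta$ and $\sqrt\eta\sum_G|c_G|$. All batches below are padded with zero vectors.

\paragraph{Test 1: a flip.} Let batch $i$ be $(v_i,-v_i)$, and let $G$ arise by flipping the second record. For the diagonal, let $v_i$ cycle through the $q=d$ vectors $e_k$, and take $T_i=(L_G-1)/4$ for the entry $(k,k)$. For the full matrix, let $v_i$ cycle through the $q=\binom d2$ vectors $(e_k+e_l)/\sqrt2$, and take $T_i=(L_G-1)/2$ for the entry $(k,l)$. Here $\varrho=\sqrt\eta$, so
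\begin{equation}\label{eq:t1}
\Ed/n\gtrsim\min\{m,d/\eta\},\qquad\Ef/n\gtrsim\min\{m,d^2/\eta\}.
\end{equation}

\paragraph{Test 2: a triple.} Let every batch be $(u,-u,u)$, and let $q=1$. For the entry $(k,k)$ with $k<d$, take half the quotient~\eqref{eq:d2} with $w=e_k$, and with $L_G$ in place of $\ell_G$. The remainder in~\eqref{eq:split} is $\lesssim h+\sqrt\eta/h^2$. Choosing $h=\eta^{1/6}$ and summing~\eqref{eq:test} over $k$ gives
\begin{equation}\label{eq:t2}
\Ed/n\gtrsim d\min\{m,\eta^{-1/3}\}.
\end{equation}
If $m\ge d/\eta$, then~\eqref{eq:t1} proves Theorem~\ref{thm:diag}. Otherwise~\eqref{eq:t1} gives the bound $m$, and adding~\eqref{eq:t2} proves the theorem.

\paragraph{Test 3: one pair.} Let $q=\lfloor d/3\rfloor$, and let batch $i$ be $(u,-u,e_{l(i)})$, where $l(i)$ cycles through $1,\dots,q$. Fix $k$ with $q<k\le2q$. For the entry $(k,l(i))$, take the quotient~\eqref{eq:d1} with $w=e_k$, and with $L_G$ in place of $\ell_G$. The remainder is $\lesssim h+\sqrt\eta/h$. Choosing $h=\eta^{1/4}$ and summing over $k$ gives
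\begin{equation}\label{eq:t3}
\Ef/n\gtrsim\min\{dm,\ d^2\eta^{-1/2}\}.
\end{equation}

\paragraph{Test 4: two pairs at different scales.} Let every batch be $(u,-u,u,-u)$, and let $q=1$. Put
\[
h_1=\max\{\eta^{1/4},(\eta/d)^{1/6}\},\qquad h_2=\min\{1,\sqrt d\,h_1\},
\]
so that $\sqrt\eta\le h_1\le h_2$ and $\sqrt\eta/(h_1h_2)\le h_1$. Fix $l<d$. For $k<d$ with $k\ne l$, tilt the first pair of batch $i$ by $sh_1e_k$ and the second by $s'h_2e_l$. Then $T_{ik}=\sum_{s,s'}ss'L_{s,s'}/(4h_1h_2)$ is a test for the entry $(k,l)$.

The same combination of the $\ell_G$ factors as $\lambda_{ik}\mu_i$, where $\lambda_{ik}$ and $\mu_i$ are the quotients~\eqref{eq:d1} for $(e_k,h_1)$ and $(e_l,h_2)$. Let $f_i$ be the conditional ratio when only the second pair is tilted, by $h_2e_l$. It does not depend on $k$. By~\eqref{eq:split} and~\eqref{eq:rigid}, $\|T_{ik}-\lambda_{ik}\mu_if_i\|_2\lesssim h_1$. Using~\eqref{eq:d1}, we obtain
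\[
T_{ik}=\lambda_{ik}\mu_i+\xi_{ik}V_i+R_{ik},\qquad V_i=\mu_i(f_i-1),\qquad\|R_{ik}\|_2\lesssim h_1 .
\]
Fix $t$, and let $M$ be the matrix with entries $M_{ki}=\sqrt{a_{ti}}\,\xi_{ik}$. The rows of $\sigma M$ are independent centered Gaussian vectors whose covariance has norm at most $1$ and trace at most $m$. Hence $\Pr(\sigma\|M\|_{\mathrm{op}}\ge\sqrt d+\sqrt m+s)\le e^{-s^2/2}$ for $s>0$~\cite[Theorem 6.1]{wainwright}. So $\|M\|_{\mathrm{op}}/\sqrt{m+d}$ is tame, and~\eqref{eq:rigid} gives
\[
\sum_k\Big\|\sum_ia_{ti}\xi_{ik}V_i\Big\|_2^2\le\sum_ia_{ti}\,\E\big[\|M\|_{\mathrm{op}}^2V_i^2\big]\lesssim m(m+d)h_2^2\le dm(1+mh_1^2).
\]
The other two parts of $T_{ik}$ are bounded as in~\eqref{eq:test}. Averaged over the $d-2$ values of $k$, the sum in~\eqref{eq:cs} is therefore $\lesssim nm(1+mh_1^2)$. We apply~\eqref{eq:cs} for each $k$, use the convexity of $s\mapsto1/s$, and sum over $l$. This gives
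\begin{equation}\label{eq:t4}
\Ef/n\gtrsim d^2\min\{m,\ \eta^{-1/2},\ (d/\eta)^{1/3}\}.
\end{equation}

It remains to combine the bounds. If~\eqref{eq:t1} gives $d^2/\eta$, Theorem~\ref{thm:full} follows. Otherwise it gives $m$, and we are done if~\eqref{eq:t3} or~\eqref{eq:t4} gives $d^2\eta^{-1/2}$. In the remaining case, \eqref{eq:t3} gives $dm$, and~\eqref{eq:t4} gives $d^2m$ or $d^2(d/\eta)^{1/3}$. Their sum is again at least the claimed minimum.\qed

\section{Technical Proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
First let $G,G'$ be neighbors with slack $\theta$, each differing from $G^0$ in at most four records. The KL divergence between their outputs is at most $2(1+\eta)/\sigma^2$. The columns of $C_1$ have norm one, so the divergence between the laws of $Y$ is exactly $(4-\theta^2)/(2\sigma^2)$. By the chain rule, the expected divergence between the conditional laws is at most $(\theta^2+4\eta)/(2\sigma^2)$. The KL divergence dominates the squared Hellinger distance, so
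\[
U:=\sqrt{\ell_G}\,\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)\qquad\text{satisfies}\qquad\|U\|_2\le K(\theta+\sqrt\eta).
\]
We have $T(f_G-f_{G'})=UT'$ with $T'=T\ell_G^{-1/2}(\sqrt{f_G}+\sqrt{f_{G'}})$. Both $U$ and $T'$ are tame. H\"older's inequality gives
\[
\|UT'\|_2\le\|U\|_2^{1-1/p}\,\big\|(1+|U|)T'\big\|_{2p}\le e^{Kp}(\theta+\sqrt\eta)^{1-1/p}.
\]
In general, we pass from $G$ to $G'$ by at most eight replacements of slack at most $h$. In each position we replace $g$ by $g'$ directly if $\|g+g'\|\le h$, and otherwise go through $-g$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Consider neighbors that differ in batch $i$, where they hold $B$ and $B'$ with sums $x$ and $x'$. Fix $\alpha>1$, and put $\kappa=\alpha(\alpha-1)/2$ and $z=x'+\alpha(g-g')$. Given $Y$, the second release is Gaussian, and its two possible means are at distance at most $\|F(B,y_i)-F(B',y_i)\|$. We integrate it out and complete the square in $y_i$. This shows that $\alpha-1$ times the R\'enyi divergence is at most
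\[
\frac{\kappa(4-\theta^2)}{\sigma^2}+\log\E_{y\sim\mathcal N(z,\sigma^2I)}\exp\Big(\frac{\kappa\,\|F(B,y)-F(B',y)\|^2}{\nu^2}\Big).
\]
It suffices to bound the logarithm by $\kappa(\theta^2+4\eta)/\sigma^2$. If $\theta\ge1$, this holds for $K_0\ge4\sigma$, since the norm is at most $4\Lambda\tau$.

Let $\theta<1$, and put $U=\|F_1(B,y)-F_1(B',y)\|^2\le4\Lambda^2\tau^2$. By (i), the squared norm is at most $4\Lambda^2(\theta^2+\eta)+2U$. By (ii) and Cauchy--Schwarz, $\E U\le\Lambda^2(\tau^2+\|z\|^2)^2\theta^2\Pr(U>0)^{1/2}$. Every bounded $V\ge0$ satisfies $\log\E e^V\le e^{\sup V}\E V$. Hence the logarithm is at most
\[
\frac{\kappa}{K_0^2}\big(4\theta^2+4\eta+2\theta^2J\big),\qquad J:=\Big(1+\frac{\|z\|^2}{\tau^2}\Big)^2\exp\Big(\frac{4\alpha^2}{K_0^2\tau^2}\Big)\Pr(U>0)^{1/2}.
\]
We show that $J\le K$ uniformly over $K_0\ge\max\{1,12\sigma\}$. Taking $K_0$ large then proves the lemma.

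Since $\|z\|\le b+2\alpha$, the claim is clear for $\alpha\le6\tau+2b$. Let $\alpha$ be larger. We have $\langle g-g',g\rangle=\frac12(\|g-g'\|^2+\|g\|^2-\|g'\|^2)\ge1$, so $\langle z,g\rangle\ge\alpha-b$. In the same way, $\langle z,g'\rangle\le-(\alpha-b)$. By (iii), applied to both batches, $U>0$ requires $|\langle y,g\rangle|<3\tau$ or $|\langle y,g'\rangle|<3\tau$. Each event needs a deviation of at least $\alpha/2$ from the mean, so $\Pr(U>0)\le2e^{-\alpha^2/(8\sigma^2)}$. Therefore $J\le K\alpha^4\exp\big(\frac{\alpha^2}{36\sigma^2}-\frac{\alpha^2}{16\sigma^2}\big)\le K$.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $C_1$ be invertible with unit columns, and let $Q=(C_1^\top C_1)^{-1}$. Then $Q_{ii}\ge1$, and $\sum_{i,j}a_ia_jQ_{ij}^2\ge\|a\|^2$ for every $a\in\mathbb R^n$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, every positive definite $R$ satisfies $R_{ii}(R^{-1})_{ii}\ge1$. This gives the first claim.

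The sum in the second claim equals $\|M\|_\Fr^2$ for $M=C_1^{-\top}\diag(a)C_1^{-1}$. Split $M=M_+-M_-$ into its positive and negative parts. Let $a_+$ list the positive entries of $a$, and let $V$ consist of the corresponding columns of $C_1$. Put $R=(V^\top V)^{-1}$. Then $U=VR^{1/2}$ has orthonormal columns, and
\[
0\preceq R^{1/2}\diag(a_+)R^{1/2}=U^\top MU\preceq U^\top M_+U .
\]
Hence $\|M_+\|_\Fr^2\ge\sum_{i,j}(a_+)_i(a_+)_jR_{ij}^2\ge\|a_+\|^2$, because $R_{ii}\ge1$. The same argument for $-a$ bounds $\|M_-\|_\Fr^2$. Adding the two bounds proves the claim.
\end{proof}

\end{document}
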